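\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{result}{Result}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\yn}{\mathbf{y}_n}
\newcommand{\en}{\mathbf{e}_n}
\newcommand{\mun}{\boldsymbol{\mu}_n}
\newcommand{\Ba}{\boldsymbol{\beta}_\alpha}
\newcommand{\Xa}{\mathbf{X}_\alpha}
\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ac}{{\alpha_c}}

\title{A Short Proof of Model Selection Consistency for a Mixture of
$g$-priors with a Growing Number of Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukhopadhyay (2015) proved that, in a normal linear model with $p=O(n^b)$
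regressors, a scaled inverse chi-square mixture of $g$-priors gives the true
model a posterior probability tending to one among all $2^p$ candidates. We
give a short, self-contained proof. Bernoulli's inequality bounds the marginal
density, and a single moment of order less than one bounds the sum of the Bayes
factors of all overfitted models. The proof needs no series expansion, gamma
function estimate, chi-square tail bound or separate treatment of the null
model. It also gives more. For $\nu=1$ degree of freedom the range $b<2/5$
becomes $b<2/3$, for $\nu=p$ the range $b<1/2$ becomes $b<1$, and the bound on
the separation exponent is doubled. An example shows that the new ranges cannot
be enlarged within $0<b<1$.
\end{abstract}

\section{Introduction}

Suppose that $n$ responses are generated as
\begin{equation}\label{eq:data}
 \yn=\mun+\en,\qquad \en\sim N_n(\mathbf 0,\sigma^2I),
\end{equation}
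where $\sigma^2>0$ is fixed and unknown. The candidate regressors
$\x_1,\dots,\x_p$, $1\le p<n$, are nonrandom, linearly independent and
orthogonal to the vector of ones $\one$. Let $\A$ be the family of all subsets
of $\{1,\dots,p\}$. For $\alpha\in\A$, let $\Xa$ have columns $\x_j$,
$j\in\alpha$, and let $M_\alpha$ be the model $\mun=\beta_0\one+\Xa\Ba$. We
write $N=\emptyset$ for the null model and $F=\{1,\dots,p\}$ for the full model.

A mixture of the $g$-priors of \citet{Zellner} equips $M_\alpha$ with the
improper density $1/\sigma^2$ for $(\beta_0,\sigma^2)$, and with
\begin{equation}\label{eq:prior}
 \Ba\mid\beta_0,\sigma^2,g\sim
 N_{|\alpha|}\bigl(\mathbf 0,\,g\sigma^2(\Xa'\Xa)^{-1}\bigr),
 \qquad g\sim\pi(g).
\end{equation}
If $m_\alpha(\yn)$ is the resulting marginal density and $\Pi(M_\alpha)$ is the
prior probability of $M_\alpha$, then $\Pi(M_\alpha\mid\yn)$ is proportional to
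$\Pi(M_\alpha)m_\alpha(\yn)$. The procedure is \emph{model selection
consistent} if the posterior probability of the true model tends to one in
probability.

Such mixtures go back to \citet{ZS}, and \citet{Liang} studied their
consistency for fixed $p$. For growing $p$ see, among others, \citet{SC} and
\citet{MGC}. \citet{M15} proposed a scaled inverse chi-square density $\pi$
with scale $n^2$ and $\nu$ degrees of freedom. The main theorem of that paper,
its Theorem~3.1, establishes consistency for $p=O(n^b)$, with $b<2/5$ if $\nu=1$
and $b<1/2$ if $\nu=p$. (A journal version is \citet{MS17}. We have not compared
its text with the preprint, and all our references are to the preprint.)

The original proof first approximates $m_\alpha(\yn)$ by integrating two
binomial expansions term by term. It then uses an inequality for ratios of gamma
functions, a list of uniform estimates for linear and quadratic forms, and a
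maximal inequality for chi-square variables taken from \citet[Lemma~2]{MSC}; see
also \citet[Lemma~6.1]{SC}. A second argument is needed when the null model is
true.

The main obstacle to a direct proof is that the Bayes factor of a model with $q$
superfluous regressors behaves like a small constant times $\exp(\chi^2_q/2)$,
which has infinite mean. \citet{YW} discuss this point. \citet{MMW} and
\citet{FG} work with a fractional likelihood, for which the mean is finite and
is given by the chi-square moment generating function, but their posterior is a
different one. For the ordinary posterior with a nonrandom $g$, \citet{Rossell}
bounds expected model probabilities by integrating chi-square and $F$ tail
bounds, and obtains powers of the dimension penalty arbitrarily close to one.

In this paper we keep the ordinary posterior and raise the \emph{sum of the
Bayes factors} to a power less than one. Such a power is subadditive, so the
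moment generating function applies to each term. Subadditivity of a fractional
power is a known device in Bayesian asymptotics; \citet{Walker} uses the square
root. The calculation that follows it is of the kind made by \citet{MMW} and
\citet{FG}. The division into overfitted and underfitted models is standard, and
is the one used by \citet{M15}. Our contribution is to combine these ideas with
an elementary two-sided bound on the marginal density, which gives a complete
proof in under two pages, and to determine the exact ranges of the exponents.

Section~2 states the bound on the marginal density. Section~3 states the
consistency theorem and its sharpness, and Section~4 concludes. All proofs are
in the Appendix.

\section{Scaled inverse chi-square mixture of $g$-priors}

The mixing density of \citet{M15} is
\begin{equation}\label{eq:pi}
 \pi(g)\propto g^{-1-\nu/2}\exp\{-\nu n^2/(2g)\},\qquad g>0,
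\end{equation}
where we take $\nu\ge1$. Equivalently, $\nu n^2/g\sim\chi^2_\nu$. This density
enters the argument only through
\begin{equation}\label{eq:w}
 w_k=\int_0^\infty g^{-k/2}\pi(g)\,dg
 \qquad\text{and}\qquad
 \rho=\frac1n\sqrt{1+\frac p\nu}\,.
\end{equation}
The number $w_k$ is the penalty for having $k$ regressors. Each further
regressor multiplies it by at most $\rho$ (Lemma~\ref{lem:w}). Note that
$\rho^2\le(1+p)/n^2\le1/n$.

\subsection{Posterior probability}

Let $P_\alpha$ be the orthogonal projection onto the span of $\one$ and the
columns of $\Xa$. Put
\[
 S_\alpha=\|(I-P_\alpha)\yn\|^2,\qquad a=(n-1)/2,
\]
so that $S_F\le S_\alpha\le S_N$. Given $(\beta_0,\sigma^2,g)$, the distribution
of $\yn$ under $M_\alpha$ is normal with mean $\beta_0\one$ and covariance
matrix $\sigma^2\{I+g(P_\alpha-P_N)\}$. Integrating out $\beta_0$ and $\sigma^2$
gives the usual formula \citep{Liang}
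\begin{equation}\label{eq:marg}
 m_\alpha(\yn)=c_n\int_0^\infty(1+g)^{-|\alpha|/2}
 \left(\frac{S_N+gS_\alpha}{1+g}\right)^{-a}\pi(g)\,dg,
\end{equation}
where $c_n>0$ depends only on $n$. The following deterministic inequality takes
the place of the asymptotic approximation in \citet[Result~2.1]{M15}.

\begin{result}\label{res:marg}
Under the priors \eqref{eq:prior} and \eqref{eq:pi}, for every $\alpha\in\A$
with $S_\alpha>0$,
\[
 1-a\rho^2\,\frac{S_N}{S_\alpha}
 \;\le\;\frac{m_\alpha(\yn)}{c_n\,w_{|\alpha|}\,S_\alpha^{-a}}\;\le\;1 .
\]
\end{result}

\section{Model selection consistency of the mixture}

Assume that $P_F\mun=\mun$, and let $M_\ac$ be the true model, that is, the
smallest model containing $\mun$. It may depend on $n$ and may have any size
from $0$ to $p$. The other models are overfitted or underfitted:
\[
 \A_1=\{\alpha\in\A:\alpha\supsetneq\ac\},\qquad
 \A_2=\{\alpha\in\A:\alpha\not\supseteq\ac\}.
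\]

\subsection{Sufficient conditions}

We assume that there are constants $M,\delta,C>0$ and $0\le s<1$ such that, for
all large $n$,
\begin{itemize}
\item[(A.1)] $\|\mun\|^2\le Mn$;
\item[(A.3)] $\|(I-P_\alpha)\mun\|^2\ge\delta n^{1-s}$ for every
 $\alpha\in\A_2$;
\item[(A.4)] $\Pi(M_\alpha)\le C\,\Pi(M_\ac)$ for every $\alpha\in\A$.
\end{itemize}
The labels follow \citet{M15}. Condition (A.2) there is a moment condition on
the errors, which \eqref{eq:data} implies. Our (A.4) is the weaker form
mentioned in Remark~3.3 of that paper.

\begin{thm}\label{thm:main}
Assume \eqref{eq:data}, (A.1), (A.3) and (A.4), with $p=O(n^b)$ and $s<1-b$.
Suppose that either $\nu=1$ and $0<b<2/3$, or $\nu=p$ and $0<b<1$. Then, under
the priors \eqref{eq:prior} and \eqref{eq:pi},
\[
 \Pi(M_\ac\mid\yn)\longrightarrow1\quad\text{in probability as }n\to\infty .
\]
\end{thm}

\begin{remark}
This contains Theorem~3.1 of \citet{M15}, which requires $s<(1-b)/2$, together
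with $b<2/5$ for $\nu=1$ or $b<1/2$ for $\nu=p$.
\end{remark}

\begin{remark}
If the sum of the Bayes factors over $\A_1$ is raised to the power $\theta<1$,
the proof requires $p\rho^{\theta}\to0$. The choice $\theta=1/2$ gives exactly
the earlier ranges $b<2/5$ and $b<1/2$. The wider ranges come from taking
$\theta$ near $1$, and cost no additional step.
\end{remark}

\subsection{Sharpness of the exponents}

The next theorem plays no part in the proof of Theorem~\ref{thm:main}. It shows
that the short proof loses nothing in $b$ or $s$.

\begin{thm}\label{thm:sharp}
Let $0<b<1$, $0\le s<1$ and $p=2\lceil n^b\rceil$, and give all models the same
prior probability. Suppose that either
\begin{itemize}
\item[(i)] $\nu=1$ and $b\ge2/3$, or
\item[(ii)] $\nu\in\{1,p\}$ and $s\ge1-b$.
\end{itemize}
Then there are regressors and true means satisfying (A.1) and (A.3) for which
the priors \eqref{eq:prior} and \eqref{eq:pi} are not model selection
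consistent.
\end{thm}

\section{Concluding Remarks}

The proof uses one fact about the mixing density, the recursion \eqref{eq:rec}
for its inverse moments. It uses three facts about the errors: the law of large
numbers for $\|\en\|^2$, the mean of $\|P_F\en\|^2$, and the chi-square moment
generating function. The recursion also explains the difference between the two
choices of $\nu$. When the true model has size of order $p$, a superfluous
regressor is penalized by a factor of order $\sqrt p/n$ if $\nu=1$, and of order
$1/n$ if $\nu=p$. There are up to $p$ such regressors to choose from, which
leads to the exponents $2/3$ and $1$. The results of \citet{M15} on non-normal
errors, misspecified means and other mixtures are not treated here.

\appendix
\section{Appendix}

\subsection{An Auxiliary Result}

\begin{lemma}\label{lem:w}
For $0\le k\le p$,
\[
 w_{k+2}\le\rho^2w_k,\qquad w_{k+1}\le\rho\,w_k,\qquad n^{-(p+2)}\le w_k\le1 .
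\]
\end{lemma}

\begin{proof}
A $\chi^2_\nu$ variable $V$ satisfies $E\,V^{k/2+1}=(\nu+k)\,E\,V^{k/2}$. Hence
\begin{equation}\label{eq:rec}
 w_{k+2}=\frac{\nu+k}{\nu n^2}\,w_k ,
\end{equation}
which gives the first inequality. The second follows from the Cauchy--Schwarz
inequality $w_{k+1}^2\le w_kw_{k+2}$. Finally, $\rho\le1$ and Jensen's
inequality give $1=w_0\ge w_k\ge w_{k+2}\ge w_2^{(k+2)/2}=n^{-(k+2)}$.
\end{proof}

\subsection{Proof of Result \ref{res:marg}}

Let $k=|\alpha|$, and let $h(g)$ be the function integrated against $\pi$ in
\eqref{eq:marg}. Since $S_N\ge S_\alpha$, we have
$h(g)\le g^{-k/2}S_\alpha^{-a}$. Since $a\ge k/2$, Bernoulli's inequality
$(1+x)^{-a}\ge1-ax$ gives
\[
 h(g)=g^{-k/2}S_\alpha^{-a}\Bigl(1+\frac1g\Bigr)^{a-k/2}
      \Bigl(1+\frac{S_N}{gS_\alpha}\Bigr)^{-a}
 \ge g^{-k/2}S_\alpha^{-a}\Bigl(1-\frac{aS_N}{gS_\alpha}\Bigr).
\]
Integrate both bounds and use $w_{k+2}\le\rho^2w_k$. \qed

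\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Write $B_\alpha=m_\alpha(\yn)/m_\ac(\yn)$. By (A.4),
$\Pi(M_\ac\mid\yn)^{-1}\le1+C\sum_{\alpha\ne\ac}B_\alpha$, so it suffices to
show that this sum tends to $0$ in probability. Rescaling $\yn$ does not change
$B_\alpha$, so we take $\sigma=1$. We have $\rho=O(n^{b/2-1})$ if $\nu=1$, and
$\rho=\sqrt2/n$ if $\nu=p$. In both cases the hypothesis on $b$ lets us fix
$t\in(0,1)$ so close to $1$ that
\begin{equation}\label{eq:t}
 p\,\rho^{t^2}\to0 .
\end{equation}

Put $D=\delta n^{1-s}$ and $K=2M+4$. Since $b<1-s$, we have $p\log n=o(D)$.
Consider the event
\[
 G_n=\bigl\{\,\|P_F\en\|^2\le D/9,\quad S_F\ge tn,\quad S_N\le Kn\,\bigr\}.
\]
Its probability tends to one. Indeed, $E\|P_F\en\|^2=p+1=o(D)$ and
$\|\en\|^2/n\to1$ in probability, while $S_F=\|\en\|^2-\|P_F\en\|^2$ and
$S_N\le\|\yn\|^2\le2Mn+2\|\en\|^2$.

On $G_n$ every $S_\alpha$ lies in $[tn,Kn]$, so
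$a\rho^2S_N/S_\alpha\le K(1+p)/(2tn)\le1/2$ for large $n$.
Result~\ref{res:marg} and the inequality $x\le e^{x-1}$ then give, on $G_n$ and
for all $\alpha$,
\begin{equation}\label{eq:B}
 B_\alpha\le2\,\frac{w_{|\alpha|}}{w_{|\ac|}}
 \Bigl(\frac{S_\ac}{S_\alpha}\Bigr)^{a}
 \le2\,\frac{w_{|\alpha|}}{w_{|\ac|}}
 \exp\Bigl\{\frac{a\,(S_\ac-S_\alpha)}{S_\alpha}\Bigr\}.
\end{equation}

\medskip\noindent\emph{Underfitted models.}
For every $\alpha$,
\[
 S_\alpha-S_F=\|(P_F-P_\alpha)\yn\|^2
 =\|(I-P_\alpha)\mun+(P_F-P_\alpha)\en\|^2 .
\]
The first vector on the right vanishes for $\alpha=\ac$, and by (A.3) has length
at least $\sqrt D$ for $\alpha\in\A_2$. On $G_n$ the second has length at most
$\|P_F\en\|\le\sqrt D/3$. Hence $S_\alpha-S_\ac\ge4D/9-D/9=D/3$ for all
$\alpha\in\A_2$. By \eqref{eq:B} and Lemma~\ref{lem:w}, on $G_n$,
\[
 \sum_{\alpha\in\A_2}B_\alpha
 \le2^{p+1}n^{p+2}\exp\Bigl\{-\frac{aD}{3Kn}\Bigr\}\to0,
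\]
because $a/n\to1/2$ and $p\log n=o(D)$.

\medskip\noindent\emph{Overfitted models.}
For each $q\ge1$ there are at most $p^q$ models $\alpha\in\A_1$ with
$|\alpha|=|\ac|+q$. For such a model,
$Z_\alpha=S_\ac-S_\alpha=\|(P_\alpha-P_\ac)\en\|^2$ is a $\chi^2_q$ variable, so
$E\,e^{tZ_\alpha/2}=(1-t)^{-q/2}$. By \eqref{eq:B} and Lemma~\ref{lem:w}, we
have $B_\alpha\le2\rho^qe^{Z_\alpha/(2t)}$ on $G_n$. The function
$x\mapsto x^{t^2}$ is subadditive on $[0,\infty)$. Writing $E[\,\cdot\,;G_n]$
for the integral over $G_n$, we obtain
\[
 E\Bigl[\Bigl(\sum_{\alpha\in\A_1}B_\alpha\Bigr)^{t^2};G_n\Bigr]
 \le\sum_{\alpha\in\A_1}E\bigl[B_\alpha^{t^2};G_n\bigr]
 \le2\sum_{q\ge1}\Bigl(\frac{p\,\rho^{t^2}}{\sqrt{1-t}}\Bigr)^{q}\to0
\]
by \eqref{eq:t}. Markov's inequality and $\Pr(G_n)\to1$ complete the proof.
\qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Let $\sigma=1$ and $k=p/2=\lceil n^b\rceil$. For large $n$, choose orthonormal
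vectors $\f_1,\dots,\f_p$ orthogonal to $\one$, and set
\[
 \x_1=\f_1-(\f_2+\dots+\f_k),\qquad \x_j=\f_j\quad(j\ge2),\qquad
 \mun=n^{(1-s)/2}\,\f_1 .
\]
Then (A.1) holds, and $\ac=\{1,\dots,k\}$ because $\f_1=\x_1+\dots+\x_k$. A
model that omits $\x_1$ is orthogonal to $\f_1$, and a model that omits $\x_j$
with $2\le j\le k$ is orthogonal to $\f_1+\f_j$. Thus
$\|(I-P_\alpha)\mun\|^2\ge n^{1-s}/2$ on $\A_2$, and (A.3) holds.

As in Section~\ref{sec:proof}, with probability tending to one all the
$S_\alpha$ lie in $[n/2,Kn]$ and the lower bound in Result~\ref{res:marg} is at
least $1/2$. This step uses only (A.1) and $p=o(n)$. We work on that event.

\medskip\noindent\emph{Case (i).}
By Cauchy--Schwarz and \eqref{eq:rec} with $\nu=1$,
$w_k^2\le w_{k-1}w_{k+1}=n^2w_{k+1}^2/k$. Each of the $k$ models
$\alpha=\ac\cup\{j\}$, $j>k$, has $S_\alpha\le S_\ac$, so Result~\ref{res:marg}
gives
\[
 B_\alpha\ge\frac{w_{k+1}}{2w_k}\ge\frac{\sqrt k}{2n}.
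\]
These Bayes factors sum to at least $k^{3/2}/(2n)\ge1/2$. Hence
$\Pi(M_\ac\mid\yn)\le2/3$ with probability tending to one.

\medskip\noindent\emph{Case (ii).}
We have $m_N(\yn)=c_nS_N^{-a}$ and $w_k\le\rho^k\le n^{-k/2}$. Since
$a\le S_\ac$, Result~\ref{res:marg} and $x\le e^{x-1}$ give
\[
 B_N\ge n^{k/2}\Bigl(\frac{S_N}{S_\ac}\Bigr)^{-a}
 \ge n^{k/2}\exp\{-(S_N-S_\ac)\}.
\]
The nonnegative variable $S_N-S_\ac=\|(P_\ac-P_N)\yn\|^2$ has mean
$n^{1-s}+k\le2k$. Therefore $\log B_N\ge(k/2)\log n-O_p(k)\to\infty$, and
$\Pi(M_\ac\mid\yn)\to0$ in probability. \qed

\end{document}
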